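# On the Number of Timed Features Needed to Replace Deterministic Clocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Passive learning of Metric Interval Temporal Logic (MITL) can be reduced to untimed learning by adding timed formulae, called *features*, to the alphabet. Ho, Krishna and Madnani gave such a reduction for finite samples that a timed automaton separates, with a number of features at most quadratic in the number of traces. We determine how many are needed when the automaton is deterministic, counting distinct timed subformulae and treating untimed operators as free. Suppose that the constants of the automaton and the arity of the Pnueli modalities are bounded. For $N$ traces of length at most $\ell$ and $m\le\min\{N,\ell\}$ clocks, the worst case is
$$\Theta\bigl(\min\{\sqrt{m\ell},\ m\log_{m+1}(N+1)\}\bigr).$$
One fixed automaton already requires $\Theta(\min\{\sqrt\ell,\log N\})$ features. If the arity and the sample size are unrestricted, the worst case is $\Theta(\log\ell)$. The lower bounds allow arbitrary nesting and arbitrary integer constants in the features.

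## I. Introduction

A passive learner receives positive and negative traces and must find a specification that separates them. For timed traces, Ho, Krishna and Madnani [1] divide this task in two. They first synthesise timed features and record the truth values of these features as new propositions. An untimed LTL learner then separates the enriched traces. Features may refer to earlier features, and may use past and Pnueli modalities as well as those of MITL [3].

The method is complete: it succeeds whenever a timed automaton [2] separates the sample [1, Section V]. Its progress argument resolves at least one positive–negative pair per feature, which gives $O(N^2)$ features for $N$ traces. No lower bound is given. The experiments in [1] identify the untimed learner as the bottleneck and show that it is sensitive to the number of propositions. We therefore ask how few features *any* such method could use.

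**Clocks against features.** An automaton accesses time through clocks, and a formula accesses it through timed subformulae. We compare these two resources and charge for neither locations nor untimed operators. One might expect each deterministic clock to be worth a constant number of features, since a few features suffice to check a proposed sequence of resets. The difficulty lies in finding that sequence, because each reset depends on earlier measurements. We show that one clock is worth $\Theta(\sqrt\ell)$ MITL features on traces of length $\ell$.

**Contributions.** Let $K$ bound the constants of the automaton, and let $k$ bound the arity of Pnueli modalities. The case $k=1$ is MITL with past.

1. **A tight bound for bounded arity (Theorem 12).** For fixed $K$ and $k$, samples separated by a deterministic automaton with $m\le\min\{N,\ell\}$ clocks need $\Theta(\min\{\sqrt{m\ell},\,m\log_{m+1}(N+1)\})$ features in the worst case. The number of locations is unrestricted.
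2. **A fixed hard automaton (Theorem 13).** There is a single deterministic automaton with six clocks whose samples need $\Theta(\min\{\sqrt\ell,\log N\})$ features in the worst case, for every fixed $k$.
3. **The effect of arity (Theorem 15).** For $k\ge2$, $O(K(\sqrt{m\ell/k}+\log\ell))$ features suffice. For fixed $m$ and $K$ and unrestricted sample size, this is optimal up to a factor $O(\log k)$. Whatever the arity, $\Omega(\log\ell)$ features are needed for an automaton with one clock and two locations.

The lower bounds apply to the framework of [1] under any rule for selecting features. The upper bounds are existence results built from the separating automaton. They allow untimed temporal operators inside features, whereas the synthesis phase of [1] uses only Boolean arguments.

**Outline.** Section II gives an example and Section III the definitions. Section IV proves the upper bounds. Section V proves the lower bounds and the main theorems. Sections VI and VII cover earlier work and open questions.

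## II. Motivating Example

**Setup.** A *gadget* of width $w$ consists of two bursts of $w$ events, numbered from $0$. Event $v$ of the first burst occurs at time $v/(4w)$. Event $v$ of the second burst encodes a bit. It occurs exactly one unit after its partner if the bit is $1$, and slightly later if the bit is $0$. We concatenate $d$ gadgets, starting at times $0,2,4,\dots$, to obtain a trace of length $\ell=2wd$.

A deterministic automaton with one clock can read one bit from each gadget. It resets the clock at event $v$ of the first burst and tests it at event $v$ of the second. Its choice of $v$ may depend on all the bits read so far.

**What features can do.** Let $\psi_v$ be an untimed formula marking event $v$ of every second burst. The feature $\mathbf F_{[0,1]}\psi_v$ reveals bit $v$ of all gadgets at once, so $w$ features reveal everything. Alternatively, $d$ nested features can follow the automaton from gadget to gadget. The better method uses $\min\{w,d\}\le\sqrt\ell$ features.

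**What has to be ruled out.** While following the automaton, each feature can also inspect a bit in every later gadget. This advance information might allow many gadgets to be skipped. We prevent this by making the automaton walk on an expander. A restriction on arity is essential here, since one Pnueli feature of arity $w$ reveals every bit.

## III. Preliminaries

**Timed words.** A *trace* is a non-empty sequence $(\tau_1,\sigma_1)\cdots(\tau_n,\sigma_n)$, where the $\sigma_i$ are sets of propositions and $0=\tau_1\le\dots\le\tau_n$. We require $\tau_1=0$ because a formula, unlike an automaton, cannot observe an initial delay. The *untimed word* of the trace is $\sigma_1\cdots\sigma_n$. A *sample* consists of disjoint finite sets of positive and negative traces. Throughout, $N$ bounds their total number and $\ell$ bounds their length. Logarithms are binary unless a base is shown.

A *pair* $(i,j)$ consists of positions $i<j$, and its *length* is $j-i$. It is *inside* $(i',j')$ if $i'\le i$ and $j\le j'$, and *strictly inside* if both inequalities are strict.

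**Timed automata.** Each transition reads a letter, compares clocks with integers in $\{0,\dots,K\}$, where $K\ge1$, and resets some clocks. A deterministic timed automaton (DTA) has one initial location and, after adding a sink, exactly one enabled transition at each step.

The *region* of $(i,j)$ is the set among $\{0\},(0,1),\{1\},\dots,\{K\},(K,\infty)$ that contains $\tau_j-\tau_i$. We regard position $1$ as a reset of every clock. The guards at position $j>1$ then depend only on the regions of the pairs $(i,j)$ in which $i$ is the last reset of some clock before $j$.

**The logic.** We use the pointwise logic MITPPL of [1]. It has Boolean connectives and the following modalities. Here $I$ is a non-singular interval with endpoints in $\mathbb N\cup\{\infty\}$, and $J$ is $[0,c]$ or $[0,c)$ with $c\in\mathbb N$.

- $\varphi\,\mathbf U_I\,\psi$ holds at $i$ if $\psi$ holds at some $j\ge i$ with $\tau_j-\tau_i\in I$, and $\varphi$ holds at $i,\dots,j-1$.
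- $\mathbf X_I\psi$ holds at $i$ if position $i+1$ exists, satisfies $\psi$, and has $\tau_{i+1}-\tau_i\in I$.
- $\mathbf{Pn}_J(\varphi_1,\dots,\varphi_k)$, for $k\ge2$, holds at $i$ if there are $i<j_1<\dots<j_k$ such that $\varphi_s$ holds at $j_s$ for each $s$ and $\tau_{j_k}-\tau_i\in J$.

The logic also has the past versions of $\mathbf U_I$ and $\mathbf{Pn}_J$. We write $\mathbf F_I$ and $\overleftarrow{\mathbf F}_I$ for "eventually" and "once". A modality with interval $[0,\infty)$ is *untimed*, and its subscript is omitted. The *arity* of a Pnueli modality is its number of arguments. All other modalities count as having arity $1$.

A Pnueli modality can be evaluated greedily. Starting at $i$, move to the next position satisfying $\varphi_1$, then to the next satisfying $\varphi_2$, and so on. The modality holds iff this *greedy chain* exists and its endpoint $g(i)$ satisfies $\tau_{g(i)}-\tau_i\in J$.

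A formula or automaton *separates* a sample if it accepts all positive traces and no negative ones. Formulae are evaluated at position $1$.

**Definition 1 (Cost).** The *features* of a formula are its distinct subformulae whose outermost operator is timed. The *$k$-cost* of a sample is the least number of features in a separating formula whose modalities have arity at most $k$.

Each iteration of the synthesis phase of [1] contributes at most one feature in this sense, and the untimed learner contributes none. A template contributes its own timed subformulae.

**Definition 2 (Strategy).** A *strategy with $T$ rounds* fixes a sequence of $T$ timed modalities, including their intervals and arities. It is given the untimed word of a trace. In each round it chooses sets of positions as arguments for the next modality, and is told the set of positions where that modality holds. Its choices and final verdict may depend arbitrarily on the untimed word and the earlier answers.

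**Lemma 1 (Formulae and Strategies).** *A sample has $k$-cost at most $T$ iff a strategy with $T$ rounds and arity at most $k$ separates it.*

*Proof.* Given a formula, order its features so that subformulae come first. The untimed word and the earlier answers determine the arguments of each feature, and finally the verdict.

Conversely, we construct one feature per round, treating earlier features as propositions. Only finitely many enriched untimed words arise from the sample. It therefore suffices to define any finite set of words with a distinguished position by an untimed formula. Let $e_p=\mathbf X^p\neg\mathbf X\,\mathbf{true}$, which says that exactly $p$ events remain. Let $\mathbf E\psi=\overleftarrow{\mathbf F}\mathbf F\psi$, which says that $\psi$ holds somewhere. Identify letters with conjunctions of literals. Then
$$e_{n-i}\wedge\neg\mathbf E e_n\wedge\bigwedge_{j=1}^n\mathbf E(e_{n-j}\wedge\sigma_j)$$
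holds exactly at position $i$ of the word $\sigma_1\cdots\sigma_n$. Disjunctions of these formulae define all the arguments and the verdict. ∎

## IV. The Synthesis Strategies

Every strategy in this section begins with the round $\mathbf X_{(0,\infty)}\mathbf{true}$. This identifies the zero delays and so settles all comparisons with $0$. It remains to handle the $2K$ intervals $[0,c]$ and $[0,c)$ with $1\le c\le K$.

### A. Scans

To *scan* a set $S$ of positions is to find the region of every pair $(i,j)$ in which $i$ is the last element of $S$ before $j$.

**Lemma 2 (Scanning).** *A scan takes $4K$ rounds of arity $1$, with modalities independent of $S$.*

*Proof.* Distribute the elements of $S$ alternately between $S'$ and $S''$. Ask for $\overleftarrow{\mathbf F}_JS'$ and $\overleftarrow{\mathbf F}_JS''$ for each of the $2K$ intervals $J$. Suppose that the last element $i$ of $S$ before $j$ lies in $S'$. Then $j\notin S'$, so $\overleftarrow{\mathbf F}_JS'$ holds at $j$ iff $\tau_j-\tau_i\in J$. The other case is the same. ∎

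We can thus describe strategies by their scans, adding dummy scans on traces that need fewer.

**Lemma 3 (Block Simulation).** *Suppose that the regions of all pairs of length at most $W\le\ell$ are known. Then at most $2m\ell/W$ further scans determine the run of a given $m$-clock DTA.*

*Proof.* Process the trace in blocks of $W$ positions. Before each block except the first, scan $\{i\}$ for the last reset $i$ of each clock. A guard in the block refers either to one of these resets or to a reset within the block. In both cases the region is known. There are at most $\lceil\ell/W\rceil\le2\ell/W$ blocks. ∎

**Proposition 4 (MITL Features).** *A sample separated by a DTA with $1\le m\le\min\{N,\ell\}$ clocks has $1$-cost*
$$O\bigl(K\min\{\sqrt{m\ell},\ m\log_{m+1}(N+1)\}\bigr).$$

*Proof.* Let $W=\lceil\sqrt{m\ell}\,\rceil$. Scanning the $W$ residue classes modulo $W$ gives the regions of all pairs of length at most $W$. Lemma 3 then gives the first bound.

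For the second bound we adapt the halving method of Moshkov and Hegedüs [8], [9]. Let $V$ be the set of sample traces consistent with the untimed word and the answers so far. Form a table that assigns to each pair its most frequent region in $V$. Run the automaton using the table to evaluate its guards. This is well defined even if no trace realises the table.

For each clock we obtain a *test*: scan its reset positions in this simulated run and check that the results agree with the table. If all $m$ tests pass, induction on positions shows that the simulated run is the true run, and we are done.

Order the tests greedily, so that each fails on as many traces as possible among those in $V$ that pass its predecessors. Perform them until one fails, say the $t$-th. Then update $V$ and start again. The new set satisfies two bounds.

- It has size at most $|V|/2$, because some pair is now known not to have the region in the table.
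- It has size at most $|V|/t$. Indeed, the sets of traces that first fail at tests $1,\dots,t$ are disjoint, and their sizes are non-increasing by the greedy choice.

Thus $t$ scans shrink $V$ by a factor of at least $\max\{2,t\}$. Since $t/\log(t+1)$ is increasing and $t\le m$,
$$t\le\frac{m\log(t+1)}{\log(m+1)}\le\frac{2m}{\log(m+1)}\log\max\{2,t\}.$$
The failed attempts therefore use at most $2m\log_{m+1}N$ scans in total. The successful attempt uses $m\le m\log_{m+1}(N+1)$ more. ∎

### B. Pnueli Features

Fix one of the $2K$ intervals $J$. Call $(i,j)$ *near* if $\tau_j-\tau_i\in J$, and *far* otherwise. Any pair inside a near pair is near. We say that $(i,j)$ *covers* the positions $i,\dots,j$.

**Lemma 5 (Parallel Tests).** *Let $\Delta\ge n\ge2$. Let $Q$ be a set of pairs of length at least $n$, none strictly inside another. Suppose that each position is covered by at most $\Delta$ of the inclusion-minimal pairs of $Q$. Then $\lceil\Delta/(n-1)\rceil$ future and equally many past Pnueli rounds of arity $n$ determine which pairs of $Q$ are near.*

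*Proof.* List the minimal pairs as $(i_a,j_a)$, with both coordinates strictly increasing. The covering assumption gives $j_{a-\Delta}<i_a$. Split the list by index modulo $M=\lceil\Delta/(n-1)\rceil\ge2$.

Consider one class and renumber its pairs from $1$, so that $j_{a-n+1}<i_a$. For $1\le s\le n$, put
$$p_{a,s}=\max\{i_a+s,\ j_{a-n+s}\},\qquad S_s=\{p_{a,s}\}_a,$$
omitting terms with non-positive index. These positions increase with $a$, and
$$p_{a,1}=i_a+1,\qquad p_{a,n}=j_a,\qquad p_{a-1,s+1}\le p_{a,s}<p_{a,s+1}.$$
Consequently, for $i_{a-1}<i\le i_a$ (with $i_0=0$), the greedy chain from $i$ is $p_{a,1},\dots,p_{a,n}$. The round $\mathbf{Pn}_J(S_1,\dots,S_n)$ therefore tests all these pairs $(i,j_a)$.

Every pair of $Q$ contains a minimal pair and shares an endpoint with it. Suppose that it is $(i,j_a)$ with $i\le i_a$. If $a>1$, then, since $M\ge2$, the original list has a pair between pairs $a-1$ and $a$ of this class. That pair would be strictly inside $(i,j_a)$ if $i\le i_{a-1}$. Hence $i>i_{a-1}$, and $(i,j_a)$ has been tested. The mirror construction tests the pairs that share a left endpoint with a minimal pair. ∎

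**Lemma 6 (Refinement).** *For $k\ge2$ and $1\le R\le\lceil\log\ell\rceil$, the regions of all pairs of length at most $2^R$ can be found in $O(K(\log\ell+2^R/k))$ rounds of arity at most $k$.*

*Proof.* The *scale* of $(i,j)$ is $e=\lfloor\log(j-i)\rfloor$. Let $G_r$ consist of the pairs whose endpoints are both multiples of $2^{\max\{0,e-r\}}$. It contains every pair of length less than $2^{r+1}$.

A pair in $G_1$ has, for some power of two $\delta\le\ell$, length less than $4\delta$ and a left endpoint divisible by $\delta$. Scanning four residue classes modulo $4\delta$ for each $\delta$ therefore settles $G_1$. This takes $O(\log\ell)$ scans.

Now fix $J$ and suppose that $G_r$ is settled, where $r\ge1$. Call a pair of $G_{r+1}$ *open* if it neither lies inside a near pair of $G_r$ nor contains a far one. Only open pairs need testing, and their scales are at least $r+1$.

*There is no strictly nested chain of four open pairs.* Suppose that $A$ is the innermost and $B$ the outermost pair of such a chain. Let $A$ have scale $e$ and put $\delta=2^{e-r-1}$. All endpoints in the chain are multiples of $\delta$, so $B$ extends $A$ by at least $3\delta$ on each side. Round the endpoints of $A$ outwards to multiples of $4\delta$. The resulting pair lies between $A$ and $B$. Its length is less than $2^{e+1}+6\delta<2^{e+2}$, so it belongs to $G_r$. If it is near, $A$ is not open. If it is far, $B$ is not open.

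Grouping open pairs by the length of the longest chain ending in them thus gives three sets without strict nesting. Fix one of these sets and a position $x$. Among its minimal pairs covering $x$, take a shortest one, $(i,j)$, of scale $e$, and put $\delta=2^{e-r-1}$. All these pairs have endpoints divisible by $\delta$. Those preceding $(i,j)$ have distinct right endpoints in $[x,j)$, and those following it have distinct left endpoints in $(i,x]$. Their total number is therefore at most $1+(j-i)/\delta\le2^{r+2}$.

Apply Lemma 5 to each set with $\Delta=2^{r+2}$ and $n=\min\{k,2^{r+1}\}$. This settles $G_{r+1}$ in $O(1+2^r/k)$ rounds, whose modalities do not depend on the trace. Summing over $r<R$ and over $J$ gives the bound. ∎

## V. Theoretical Analysis

We first bound what a single feature can reveal. We then construct samples on which the information that the automaton needs stays hidden for many rounds.

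### A. What One Feature Reveals

A family of traces is *clustered* if the following conditions hold.

- All its traces have the same untimed word and strictly increasing timestamps.
- The positions have a common partition into consecutive, possibly empty, *clusters* $C_0,C_1,\dots$.
- All *offsets* $\tau_i-u$, for $i\in C_u$, lie in one common half-open interval of length $1/2$.

For $i\in C_u$ and $j\in C_{u+c}$, the comparison of $\tau_j-\tau_i$ with an integer can vary across the family only if that integer is $c$ and $c\ge1$.

**Definition 3 (Probe).** A *probe of width $k$* consists of an integer $c\ge1$ and sets $\Pi_u\subseteq C_u\times C_{u+c}$. For each $u$, no pair of $\Pi_u$ is strictly inside another, and some set of at most $k$ positions contains an endpoint of every pair of $\Pi_u$. The *answer* says, for each pair $(i,j)$ in these sets, whether $\tau_j-\tau_i$ is less than, equal to or greater than $c$.

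**Lemma 7 (Locality).** *Fix a clustered family, a modality of arity at most $k$, and its argument sets. The answers to two fixed probes of width $k$ determine where the modality holds.*

*Proof.* By symmetry we consider only future modalities.

For a Pnueli modality with upper endpoint $c$, only the pairs $(i,g(i))\in C_u\times C_{u+c}$ matter. They have no strict nesting because $g$ is non-decreasing. Suppose that the greedy chain first leaves $C_u$ at step $s$. It then lands on the first position after $C_u$ in the $s$-th argument set, so $s$ determines $g(i)$. There are therefore at most $k$ right endpoints for each $u$, and one probe suffices.

Now consider $\mathbf U_I$ or $\mathbf X_I$, where $I$ has endpoints $a<b$. Call $j$ a *candidate* for $i$ if it would be a witness without the time constraint. All positions in $C_u$ that have a candidate outside $C_u$ have the same candidates outside $C_u$. The time constraint can vary only for candidates in $C_{u+a}$, if $a\ge1$, and in $C_{u+b}$, if $b<\infty$.

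In $C_{u+a}$ the upper bound always holds, so only the last candidate matters. In $C_{u+b}$ the lower bound always holds, so only the first matters. This gives two probes of width $1$. ∎

A *cell family* is obtained from a single clustered trace with *nominal* offsets in $[0,1/4)$. Some clusters other than $C_0$ are declared *hidden*, and each of their events carries a bit. The event occurs at its nominal time if the bit is $1$, and $\eta$ later if it is $0$. Here $0<\eta<1/4$ is smaller than the difference between any two distinct nominal offsets. The gadget traces of Section II form a cell family.

**Lemma 8 (Few Bits per Round).** *In a cell family, the answer to a round of arity at most $k$ with given arguments is determined by at most $4k$ fixed bits from each hidden cluster.*

*Proof.* A comparison in a probe depends on the bits only if its two events have the same nominal offset. An event has at most one such partner in any other cluster, so each $\Pi_u$ contains at most $k$ such pairs. The cluster $C_u$ occurs only in $\Pi_u$ and $\Pi_{u-c}$. Each of the two probes of Lemma 7 thus uses at most $2k$ of its bits. ∎

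### B. A Pursuit Game

Let $P$ be a doubly stochastic $w\times w$ matrix, and let $P_0$ be the matrix with all entries $1/w$. We use the Euclidean norm and its operator norm. Take layers $0,\dots,d$, each with $w$ vertices. Vertex $v'$ in the next layer is a *successor* of $v$ if $P(v,v')>0$.

A token starts at a vertex $v_0$ of layer $0$. In step $t=1,\dots,d$, an opponent permanently marks at most $\kappa\ge1$ further vertices in *every* layer. The token must then move to an unmarked successor $v_t$ in layer $t$.

**Lemma 9 (Escape).** *If $\|P-P_0\|\le1/(16\sqrt\kappa)$ and $w\ge512\kappa d$, the token can complete all $d$ steps.*

*Proof.* Put $q=\kappa d$. If a vector $f$ has at most $2q\le w/256$ non-zero entries, Cauchy–Schwarz gives $\|P_0f\|\le\|f\|/16$. Hence
$$\|Pf\|\le\|f\|/8.\tag{1}$$
Let $Q_j$ be the set currently marked in layer $j$, so that $|Q_j|\le q$. Define, coordinatewise,
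$$f_{d+1}=0,\qquad f_j=\mathbf 1_{Q_j}+\max\{0,\ 4Pf_{j+1}-1\}.$$
We claim that $f_j$ has at most $2q$ non-zero entries and norm at most $2\sqrt q$. If this holds for $f_{j+1}$, then (1) gives $\|4Pf_{j+1}\|\le\sqrt q$. The second summand of $f_j$ thus has norm at most $\sqrt q$ and at most $q$ non-zero entries. The claim follows by downward induction.

Suppose that one step of marking changes $f_j$ to $f_j+\delta_j$. By monotonicity $\delta_j\ge0$, so its support lies within that of the new vector, and (1) applies to it. Therefore
$$\|\delta_j\|\le\sqrt\kappa+4\|P\delta_{j+1}\|\le\sqrt\kappa+\tfrac12\|\delta_{j+1}\|,$$
which gives $\|\delta_j\|\le2\sqrt\kappa$. At every vertex $v$,
$$(P\delta_j)(v)\le\Bigl(\frac1{\sqrt w}+\frac1{16\sqrt\kappa}\Bigr)\|\delta_j\|<\frac12.\tag{2}$$

The token maintains $(Pf_t)(v_{t-1})<1/2$ before step $t$. This holds initially, when all the vectors vanish. After the marking, (2) gives $(Pf_t)(v_{t-1})<1$ for the updated vector. Some successor $v_t$ therefore has $f_t(v_t)<1$. By the definition of $f_t$, this successor is unmarked and satisfies $(Pf_{t+1})(v_t)<1/2$. ∎

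We use two published families of matrices.

**(E1)** For every $n$, join $(x,y)\in\mathbb Z_n^2$ to the eight vertices $(x\pm2y,y)$, $(x\pm(2y+1),y)$, $(x,y\pm2x)$ and $(x,y\pm(2x+1))$. The normalised adjacency matrix satisfies $\|P-P_0\|\le5\sqrt2/8$. See [11] and [12, Theorem 8.2].

**(E2)** For every $w$ and every $D\ge3$, some average $P$ of $D$ permutation matrices of order $w$ satisfies $\|P-P_0\|\le2/\sqrt D$ [10, Theorem 1.1].

### C. Bounded Arity

**The walk sample.** Given $k$, let $b$ be the least positive multiple of $3$ such that $(5\sqrt2/8)^{b/3}\le1/(32\sqrt{kb})$. Then $b=O(\log2k)$. Given $d\ge1$, let $w=4^h$ be the least power of four with $w\ge2048kbd$. Use (E1) with $n=2^h$. A *label* $a\in\{0,1\}^b$ specifies $b/3$ moves in this graph, leading from $v$ to a vertex $\Gamma(v,a)$.

Take any cell family with $b$ hidden clusters for each layer $t=0,\dots,d$, each having one event per vertex. The $b$ bits belonging to vertex $v$ in layer $t$ form the *cell* $(t,v)$.

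Choose labels $a_0,\dots,a_{d-1}$ and a final label $a_d\in\{0^b,1^b\}$. Put $v_0=(0,0)$ and $v_{t+1}=\Gamma(v_t,a_t)$ for $t<d$. Write $a_t$ in cell $(t,v_t)$ and zeros in all other cells. The resulting trace is positive iff $a_d=1^b$. These $2^{bd+1}$ traces form the *walk sample*.

**Lemma 10 (Walks).** *The walk sample has $k$-cost greater than $d$.*

*Proof.* Consider a strategy with $d$ rounds. Play the game of Lemma 9 with $\kappa=4kb$ and the $(b/3)$-th power of the matrix in (E1).

In round $t$, mark the cells containing the bits given by Lemma 8. Move the token to $v_t$, and choose $a_{t-1}$ with $\Gamma(v_{t-1},a_{t-1})=v_t$. Answer the round as if the cells $(s,v_s)$ with $s<t$ held their labels and all other cells were zero.

At the end, consider the two traces given by the two choices of $a_d$. Each differs from the assignment used in round $t$ only in cells $(s,v_s)$ with $s\ge t$. Such a cell was still unmarked in step $s$, so round $t$ does not depend on it. By induction on $t$, both traces produce exactly the answers given. They receive the same verdict, although one is positive and the other negative. Lemma 1 completes the proof. ∎

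With many clocks, an automaton can inspect all successors of a vertex at once. Each layer can then withstand many rounds.

**Lemma 11 (Many Clocks).** *Let $D\ge2^{12}k$ and $d\ge1$. Some sample of at most $2D^d$ traces of length at most $Dd^2$ is separated by a DTA with $D$ clocks and $K=1$, and has $k$-cost greater than $Dd/(2^{13}k)$.*

*Proof.* Put $r=\lfloor D/(2^{12}k)\rfloor$, $\kappa=4kr$ and $w=512\kappa d$. Since $D\ge1024\kappa$, the matrix in (E2) satisfies the hypothesis of Lemma 9. Use one gadget of width $w$ for each of the layers $1,\dots,d$. The trace length is $2wd\le Dd^2$.

Fix $v_0$. For each walk $v_0,\dots,v_d$, include the positive trace whose ones are exactly the bits $(t,v_t)$ for $1\le t\le d$. Include also the negative trace obtained by clearing the last of these bits.

The automaton stores the position and the current vertex in its location. In each gadget it reads the bits of all successors of that vertex, using one clock for each. It moves to the first successor whose bit is $1$, and rejects if there is none. It accepts after completing layer $d$. This separates the sample.

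Given a strategy with $rd$ rounds, group the rounds into $d$ phases of $r$ rounds. Answer phase $t$ as if the only ones were $(s,v_s)$ for $1\le s<t$. Then mark the at most $\kappa$ bits per layer on which these answers depend, and move the token to $v_t$. No bit $(s,v_s)$ with $s\ge t$ was marked in phase $t$. Both traces of the resulting walk therefore produce the answers given. The cost exceeds $rd\ge Dd/(2^{13}k)$. ∎

**Theorem 12 (Bounded Arity).** *Fix $K,k\ge1$. Let $N,\ell\ge2$ and $1\le m\le\min\{N,\ell\}$. Consider the samples of at most $N$ traces of length at most $\ell$ that are separated by a DTA with at most $m$ clocks and constants at most $K$. Their maximum $k$-cost is*
$$\Theta\bigl(\min\{\sqrt{m\ell},\ m\log_{m+1}(N+1)\}\bigr),$$
*with implied constants depending only on $K$ and $k$.*

*Proof.* The upper bound is Proposition 4.

Suppose first that $m\ge2^{13}k$. Apply Lemma 11 with
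$$D=\lfloor m/2\rfloor,\qquad d=\min\bigl\{\lfloor\sqrt{\ell/D}\rfloor,\ \lfloor\log_D(N/2)\rfloor\bigr\}.$$
Here $d\ge1$ because $m\le\min\{N,\ell\}$. The sample respects both size limits, and $Dd$ has the required order.

If $m<2^{13}k$, it suffices to prove $\Omega(\min\{\sqrt\ell,\log N\})$ with one clock. Build the walk sample from $b(d+1)$ consecutive gadgets of width $w$, ordered by layer. An automaton that stores the position, the current vertex and the partial label separates it by reading one bit per gadget. The trace length is
$$2wb(d+1)=O(kb^2d^2),\tag{3}$$
and there are $2^{bd+1}$ traces. Take the largest admissible $d$ and apply Lemma 10.

If no $d\ge1$ is admissible, the claimed bound is a constant. In that case use two traces with the same untimed word and timestamps $0,1$ and $0,2$, which need at least one feature. ∎

### D. A Fixed Automaton

The automata above store a vertex in their location, so they grow with $\ell$. A fixed automaton must store the vertex in its clocks. Keeping one of $w$ values in a clock, as we do below, takes $w$ events per refresh. Processing a vertex bit by bit would then take about $w\log w$ events. We avoid this loss by storing the two coordinates separately and assembling the full address only just before it is used.

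**Theorem 13 (A Fixed Automaton).** *There is a DTA $\mathcal A$, with a fixed alphabet, six clocks and $K=2$, such that the following holds for every fixed $k$ and all sufficiently large $N$ and $\ell$. The maximum $k$-cost of a sample separated by $\mathcal A$, with at most $N$ traces of length at most $\ell$, is $\Theta(\min\{\sqrt\ell,\log N\})$.*

*Proof.* The upper bound is Proposition 4. For the lower bound, $\mathcal A$ interprets a straight-line program written in the untimed word.

*Programs.* There are six registers holding bit strings, initially empty, and a fixed number of Boolean flags. An instruction does one of the following.

1. It updates the flags by a Boolean function.
2. It empties a register.
3. It appends a flag to a register.
4. It loads $\beta(s)$ into a flag, where $s$ is the content of a register and $\beta$ is a Boolean table supplied with the instruction.
5. It loads into a flag the bit of a fresh hidden cluster indexed by the content of a register.

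The register lengths after each instruction depend only on the program.

*Encoding.* Number the registers $\rho=0,\dots,5$. If $\rho$ has length $e$ after instruction $t$, cluster $C_{2t}$ contains an event for each $s\in\{0,1\}^e$, with offset
$$(\rho+0.s)/24,$$
where $0.s$ is a binary fraction. The letter of this event gives $\rho$, the instruction without its table, and the value $\beta(s)$ where applicable. It also says whether the event begins its cluster.

If instruction $t$ is of type 5, the cluster $C_{2t-1}$ is hidden and is marked as such by its letters. It has one event for each possible content of the register concerned, at the same nominal offsets. Otherwise $C_{2t-1}$ is empty. This defines a cell family over a fixed alphabet. An instruction contributes $O(\sum_\rho2^{e_\rho})$ events, where the $e_\rho$ are the register lengths.

*Interpretation.* The automaton keeps the flags in its location and has one clock per register. In $C_{2t}$ it resets each clock at the event representing the content of that register. In $C_0$ each register has only one event, and the same is true of a register that has just been emptied.

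For an unchanged register, the correct event is the one where its clock equals $2$. The letter there supplies $\beta(s)$ if it is needed. When a bit is appended to $s$, the clock equals $2$ at the event $s0$. The automaton resets the clock there if the bit is $0$, and at the next event, $s1$, otherwise.

A hidden bit is $1$ iff the relevant clock equals $1$ at some event of the hidden cluster. Boolean updates are performed at the first event of $C_{2t}$. All these rules are deterministic and need only finite control. The automaton accepts iff the last hidden bit it read is $1$.

*The program for the walk sample.* Recall that $w=4^h$. Registers $X$ and $Y$ hold the two $h$-bit coordinates of the current vertex, and are initialised by appending zeros. The other registers are $X'$, $Y'$, $Z$ and $E$. For each layer, the program does the following.

1. It copies the bits of $X$ and $Y$ into $Z$, using two instructions per bit.
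2. It reads $b$ hidden bits indexed by $Z$, appending each to $E$, and then empties $Z$.
3. For each triple of bits in $E$, it applies the corresponding move of (E1). It uses binary addition or subtraction modulo $2^h$, least significant bit first, and writes the result to $X'$ and $Y'$. It then moves the result back to $X$ and $Y$. After the last triple it empties $E$.

The arithmetic needs flags only for the triple, the current and previous operand bits, the output bits and a carry. Their number does not depend on $k$.

For fixed $k$, the number $b$ is constant, and a layer takes $O(h)$ instructions. The registers other than $Z$ contribute $O(h2^h)=O(w)$ events. Register $Z$ contributes $O(\sum_{e\le2h}2^e)=O(w)$ events in step 1, $O(w)$ in step 2 and $O(h)$ in step 3.

Thus $\mathcal A$ separates a walk sample of $2^{bd+1}$ traces of length $O(wd)=O(d^2)$. Lemma 10, with the largest admissible $d$, gives the lower bound. ∎

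### E. Growing Arity

For large $k$, the bound on the width of a probe is of no use. The absence of strict nesting still restricts it.

**Lemma 14 (Unrestricted Arity).** *There is a DTA with one clock, two locations, a one-letter alphabet and $K=1$ with the following property. For every $h\ge1$, it separates a sample of traces of length $(3^{h+1}-1)/2$ whose $k$-cost is at least $h/2$ for every $k$.*

*Proof.* The automaton resets its clock at every event where the clock exceeds $1$. It accepts iff the number of events after the last reset is even.

*The sample.* For $0\le u\le h$, index the events of $C_u$ by $\{0,1,2\}^u$ in lexicographic order. A trace is specified by a *centre* $z_u\in C_u$ for each $u$. The *level* $\lambda(x)$ of $x\in C_u$ is the index of the first digit at which $x$ differs from $z_u$. The centre itself has level $u+1$. Put
$$o(x)=\alpha(x)\,4^{-\lambda(x)-1}+\varepsilon_x,$$
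where $\alpha(x)$ is $-3$, $-2$ or $3$ according as $x$ precedes, equals or follows $z_u$. The numbers $\varepsilon_x\in(0,4^{-h-3})$ are fixed and increase with the position.

Event $x\in C_u$ occurs at time $u+o(x)-o(z_0)$. The values $o(x)$ lie in $(-1/4,1/4)$ and increase along each cluster, and $o(z_0)$ is constant. The family is therefore clustered. An event of smaller level has a larger value of $|o|$.

We have $o(x)<o(z_u)<o(z_{u+1})$ for every $x$ preceding $z_{u+1}$ in $C_{u+1}$. Hence the automaton resets exactly at $z_1,\dots,z_h$. Changing the last digit of $z_h$ from $0$ to $1$ changes its verdict. The sample consists of all these traces, labelled by the automaton.

*The adversary.* By Lemmas 1 and 7, it suffices to show that $h-1$ adaptive probes cannot determine the verdict. On receiving probe $t$, we fix digit $t$ of every $z_u$ with $u\ge t$. Call an event *frozen* after this step if its level is at most $t$. The fixed digits determine which events are frozen, and their offsets. Every other event has a smaller value of $|o|$. Thus the fixed digits determine every comparison involving a frozen event.

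We choose the digits so that every pair in probe $t$ has a frozen endpoint. Clusters $C_u$ with $u<t$ are entirely frozen. For $u\ge t$, let $C_u^a$ consist of the events that agree with the $t-1$ fixed digits and whose next digit is $a$. Choosing digit $a$ leaves exactly $C_u^a$ unfrozen. Say that $(a,b)$ is *blocked at $u$* if $\Pi_u$ meets $C_u^a\times C_{u+c}^b$.

If $a<a'$ and $b<b'$, then $(a,b')$ and $(a',b)$ cannot both be blocked, since this would give strict nesting. So for any two distinct values of $a$, at most one value of $b$ is blocked with both.

Now follow each maximal chain $u,u+c,u+2c,\dots$ within $\{t,\dots,h\}$. By induction, at least two digits at each cluster can be reached by a sequence of unblocked choices. Hence the whole chain has an unblocked choice of digits, and we fix one.

After $h-1$ probes, all completions of the centres give the same answers. The last digit of $z_h$ is still free, so the verdict is undetermined. ∎

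**Theorem 15 (Arity Trade-off).** *Let $k,\ell\ge2$ and $m\ge1$, and consider finite samples of traces of length at most $\ell$, with no bound on the number of traces.*

1. *Every sample separated by an $m$-clock DTA with constants at most $K$ has $k$-cost $O(K(\sqrt{m\ell/k}+\log\ell))$.*
2. *Some sample separated by a one-clock DTA with $K=1$ has $k$-cost $\Omega(\sqrt{\ell/k}/\log k+\log\ell)$.*
3. *For fixed $K$ and $k\ge\ell$, the maximum $k$-cost of a sample separated by a timed automaton with constants at most $K$ is $\Theta(\log\ell)$. This holds for both deterministic and nondeterministic automata.*

*Proof.* For (1), apply Lemma 6 with the least $R\ge1$ such that $2^R\ge\min\{\ell,\sqrt{mk\ell}\}$. Then $2^R/k\le2\sqrt{m\ell/k}$. If $2^R\ge\ell$, all regions are known. Otherwise Lemma 3 finishes with at most $2\sqrt{m\ell/k}$ scans.

For (2), Lemma 14 gives $\Omega(\log\ell)$. For $\ell<4$, use the two-trace sample from Theorem 12. Lemma 10 and the length bound (3) give $\Omega(\sqrt{\ell/k}/\log k)$ whenever some $d\ge1$ is admissible. Otherwise this term is bounded by a constant. Take the harder of the two samples.

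For the last part, Lemma 6 with $R=\lceil\log\ell\rceil$ finds all regions in $O(K\log\ell)$ rounds. Together with the untimed word, these determine which transition sequences are runs, even for a nondeterministic automaton. The lower bound follows from part (2). ∎

## VI. Related Work

### A. Learning and Separation

The closest work is [1], from which we take the logic, layered features and the question of separating finite samples. Bordais and Neider [16] study bounds on the size of separating formulae in passive learning, including for LTL and modal logic. Clemente, Lasota and Piórkowski [17] study whether two timed languages have a deterministic separator. Here the separator is given, and we ask what it costs to replace it by a formula on a finite sample.

### B. Counting and Pnueli Modalities

Hirshfeld and Rabinovich [4] proved that Pnueli modalities form a strict hierarchy over continuous time. Games for proving inexpressibility over timed words were developed in [6], [7]. These results concern definability of entire languages.

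Modulo counting appears in [5], [6], and our scans of residue classes use a similar idea. Ho and Madnani [5] also bound the overlap of minimal witnesses by the size of an automaton, which is related to the width bound in Lemma 7.

### C. Query Complexity and Expanders

The halving argument in Proposition 4, including the saving of a factor $\log m$, is an adaptation of the method of Moshkov and Hegedüs [8], [9]. Pointer chasing is a standard source of round lower bounds [15]. Our pursuit game resembles Conway's angel problem [14]. Propagating danger backwards through expanding layers follows the treatment of faults by Leighton and Maggs [13]. Lemma 9 uses a real-valued version, so that new marks have only a small effect at the token. The expanders come from [10]–[12].

**Comparison to our approach.** To our knowledge, no earlier work gives matching bounds on the number of timed subformulae in terms of deterministic clocks, trace length and sample size. For a fixed DTA, the $O(N^2)$ guarantee of [1] becomes $O(\min\{\sqrt\ell,\log N\})$ once untimed operators are allowed inside features. Theorem 13 shows that no method with bounded arity can improve this by more than a constant factor.

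## VII. Conclusion and Future Work

For bounded constants and arity, we have determined the worst-case number of timed features needed to replace a deterministic timed automaton on a finite sample. The square-root dependence on trace length already occurs for one fixed automaton. Pnueli modalities of growing arity, which serve as a fallback in [1], reduce this dependence to a logarithm, and the logarithm is necessary.

Three questions remain. Can a fixed automaton with one clock replace the six-clock automaton of Theorem 13? What is the exact dependence on $k$ between the first two bounds of Theorem 15? Finally, which of the upper bounds survive when the arguments of features must be Boolean combinations of propositions and earlier features, as in [1]?

## References

[1] H.-M. Ho, S. N. Krishna and K. Madnani, "On synthesis of metric interval temporal logics," arXiv:2609.01032, 2026.

[2] R. Alur and D. L. Dill, "A theory of timed automata," *Theoretical Computer Science*, vol. 126, 1994.

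[3] R. Alur, T. Feder and T. A. Henzinger, "The benefits of relaxing punctuality," *Journal of the ACM*, vol. 43, 1996.

[4] Y. Hirshfeld and A. Rabinovich, "Expressiveness of metric modalities for continuous time," *Logical Methods in Computer Science*, vol. 3, 2007.

[5] H.-M. Ho and K. Madnani, "When do you start counting? Revisiting counting and Pnueli modalities in timed logics," arXiv:2410.00539, 2024.

[6] K. Madnani, S. N. Krishna and P. K. Pandya, "Metric temporal logic with counting," arXiv:1512.09032, 2015.

[7] P. K. Pandya and S. S. Shah, "On expressive powers of timed logics: Comparing boundedness, non-punctuality and deterministic freezing," arXiv:1102.5638, 2011.

[8] M. Yu. Moshkov, "Conditional tests," *Problemy Kibernetiki*, vol. 40, 1983 (in Russian).

[9] T. Hegedüs, "Generalized teaching dimensions and the query complexity of learning," *COLT*, pp. 108–117, 1995.

[10] A. W. Marcus, D. A. Spielman and N. Srivastava, "Interlacing families IV: Bipartite Ramanujan graphs of all sizes," *FOCS*, 2015; arXiv:1505.08010.

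[11] O. Gabber and Z. Galil, "Explicit constructions of linear-sized superconcentrators," *Journal of Computer and System Sciences*, vol. 22, 1981.

[12] S. Hoory, N. Linial and A. Wigderson, "Expander graphs and their applications," *Bulletin of the AMS*, vol. 43, 2006.

[13] F. T. Leighton and B. M. Maggs, "Fast algorithms for routing around faults in multibutterflies and randomly-wired splitter networks," *IEEE Transactions on Computers*, vol. 41, 1992.

[14] J. H. Conway, "The angel problem," in *Games of No Chance*, 1996.

[15] N. Nisan and A. Wigderson, "Rounds in communication complexity revisited," *SIAM Journal on Computing*, vol. 22, 1993.

[16] B. Bordais and D. Neider, "A framework for computing upper bounds in passive learning settings," arXiv:2504.03517, 2025.

[17] L. Clemente, S. Lasota and R. Piórkowski, "Timed games and deterministic separability," *ICALP*, 2020; arXiv:2004.12868.
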